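# Adaptive Network Newton: One Long Step and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive network Newton (ANN) method solves a decentralized optimization problem by taking truncated Newton steps on a sequence of penalized objectives. Each iteration has three parameters: a penalty, a truncation order, and a stepsize. We ask how small the error can be after $T$ communication rounds when all three are scheduled in the best possible way. For strongly convex quadratic objectives we show that: (i) If no stepsize exceeds one, the optimal error is $\Theta(1/T)$. (ii) If a single stepsize may exceed one by an arbitrarily small fixed amount, the optimal error is $\exp(-\Theta(T^{1/3}))$. No schedule whose stepsizes exceed one by a bounded total amount does better. (iii) If the stepsizes are only bounded by a constant below two, the exponent of $T$ stays below $1/2$, and it tends to $1/3$ as the constant tends to one. The bounds in (i) and (ii) have the optimal dependence on the condition number and the spectral gap. All lower bounds hold even for schedules chosen with full knowledge of the problem.

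## I. Introduction

Decentralized optimization concerns a network of agents that minimize a sum of private costs while communicating only with their neighbors. One approach is to give each agent a copy of the variable and penalize disagreement between copies. Distributed gradient descent [1] is of this type, and its limit is displaced from the solution by an amount of the order of the inverse penalty coefficient $\alpha$ [2].

Mokhtari, Ling, and Ribeiro [3], [4] minimize the penalized objective with the network Newton method NN-$K$, which keeps $K+1$ terms of a series for the Newton step. To remove the displacement, they propose in [4] an adaptive version, ANN, that reduces $\alpha$ whenever all local gradients are small. They study the choice of the reductions and of $K$ experimentally, and they use stepsizes no larger than the Newton stepsize one. A later Newton method with decreasing $\alpha$ is proven to converge in [5], also without a rate. This leaves a basic question. What is the best that ANN can do, over all ways of varying its parameters?

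The answer changes abruptly at the Newton stepsize. Let $\kappa$ be the condition number and $\gamma$ the spectral gap. With stepsizes at most one, reaching a normalized error $\delta$ takes $\Theta(\kappa/(\gamma\delta))$ communication rounds (Theorem 1). With one slightly longer step it takes $\Theta((\kappa/\gamma)\log^3(1/\delta))$ rounds (Theorems 2 and 3). The iteration itself is unchanged and stores no additional variable. We also bound what can be gained from arbitrarily many long steps, and show that bounded truncation orders give only polynomial rates when $\alpha$ is bounded (Theorem 4). A variant extends the upper bound locally to nonquadratic objectives (Section IV).

Faster methods of other kinds exist. Dual or tracking variables give linear convergence [6]–[8]. Lengthening consensus loops [9] and accelerated penalty methods [10] need $O(\log^2(1/\delta))$ rounds. Our purpose is to determine the power of the network Newton iteration itself. One consequence of Theorem 4 is that no tuning with stepsizes bounded away from two matches those methods at high accuracy.

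Our upper bound rests on Richardson extrapolation, whose use along penalty paths goes back to Fiacco and McCormick [11]. Extrapolation in a regularization parameter is studied in [12], [13], and identity (16) below is known in that setting. The closest decentralized result is [14], which cancels the first order bias of decentralized gradient descent by extrapolation. Quadratically spaced nodes are used to control extrapolation weights in [15]. The barrier in Theorem 1 is analogous to the order barrier for splitting schemes with positive coefficients [16]. Deriving stretched exponential lower bounds from bounded analytic functions is also a classical technique; see, e.g., [17]. What is new here is the realization of extrapolation of arbitrary order by a single long step, and the lower bounds showing that the resulting cube root cannot be improved.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|y\|_S^2=y^TSy$, and $(u)_+=\max\{u,0\}$. The stacking of vectors $x_i$ is $[x_1;\ldots;x_n]$. The letter $C$ denotes positive constants, which are universal unless a dependence is stated.

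## II. Algorithm definition

A connected network of $n\ge2$ agents seeks

$$x^*:=\arg\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x).\tag{1}$$

Its weight matrix $W$ is symmetric, nonnegative, and stochastic. Let $Z=W\otimes I$, let $Z_d$ be the diagonal of $Z$, and define

$$Q:=I-Z,\qquad S:=2(I-Z_d),\qquad B:=S-Q.$$

Both $Q$ and $B$ are diagonally dominant with nonnegative diagonals. Hence

$$0\preceq B\preceq S\preceq 2I,\qquad S\succ0.\tag{2}$$

For $y=[x_1;\ldots;x_n]$ and $\alpha>0$, the penalized objective is

$$F_\alpha(y):=\tfrac12\,y^TQy+\alpha\sum_{i=1}^nf_i(x_i).\tag{3}$$

### A. Network Newton

Let $G$ be block diagonal with blocks $\nabla^2f_i(x_i)$. The Hessian of $F_\alpha$ splits as $D-B$ with $D:=S+\alpha G$. With $g:=\nabla F_\alpha(y)$, the directions of [3], [4] are

$$d^{(-1)}=0,\qquad d^{(k)}=D^{-1}\big(Bd^{(k-1)}-g\big),\quad k=0,\ldots,K.\tag{4}$$

An iteration with parameters $(\alpha,K,\epsilon)$ is the update

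$$y^+=y+\epsilon\,d^{(K)}.\tag{5}$$

It takes $K+1$ rounds of communication between neighbors.

### B. Schedules

A *schedule* is a finite list of triples $(\alpha_t,K_t,\epsilon_t)$ with $\alpha_t>0$, $\epsilon_t>0$, and integers $K_t\ge0$. We define

$$\text{cost}:=\sum_t(K_t+1),\qquad \text{excess}:=\sum_t(\epsilon_t-1)_+.\tag{6}$$

No monotonicity is required of $\alpha_t$, and messages used to select the parameters are not charged. A run of the ANN method of [4] produces a schedule of excess zero.

## III. Convergence rate

An *instance* consists of a weight matrix, local objectives, and an initial point $y_0$ that satisfy the following assumptions. Write $\tilde y^*:=[x^*;\ldots;x^*]$ and $b:=-[\nabla f_1(x^*);\ldots;\nabla f_n(x^*)]$.

**Assumption 1.** The second largest eigenvalue of $W$ is at most $1-\gamma$.

**Assumption 2.** Each $f_i$ is quadratic, with Hessian $mI\preceq A_i\preceq MI$ and $m>0$.

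**Assumption 3.** We have $\|y_0-\tilde y^*\|_S\le R$ and $\|b\|\le mR$.

Throughout, $0<\gamma\le1/4$ and $\kappa:=M/m\ge16$, which can be arranged by loosening the constants. The *error* of a schedule is $\|y-\tilde y^*\|_S$ at its final iterate. This norm is equivalent to the Euclidean one, since $2(1-\Delta)I\preceq S\preceq2I$ for $\Delta:=\max_iw_{ii}$. The two norms coincide in all our lower bounds. For a budget of $T$ rounds we set

$$\tau:=\frac{\gamma T}{\kappa},\qquad R_\kappa:=\frac R{\sqrt\kappa},\qquad \nu:=\frac\gamma M.\tag{7}$$

Let $A$ be block diagonal with blocks $A_i$. The iteration acts on $e:=y-\tilde y^*$ through the affine map

$$\Phi_\alpha(e):=(S+\alpha A)^{-1}(Be+\alpha b),\tag{8}$$

whose fixed point is $e^*(\alpha):=\alpha(Q+\alpha A)^{-1}b$. The next lemma collects the properties we need.

**Lemma 1.** *Under Assumptions 1–3, an iteration with parameters $(\alpha,K,\epsilon)$ maps $e$ to*

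$$e^+=(1-\epsilon)e+\epsilon\,\Phi_\alpha^{K+1}(e).\tag{9}$$

*The map $\Phi_\alpha$ is a contraction in $\|\cdot\|_S$ with factor $(1+\alpha m/2)^{-1}$. Moreover, for real numbers $c_j$ and positive numbers $\alpha_j$,*

$$\Big\|\sum_jc_je^*(\alpha_j)\Big\|_S\le\sqrt2\,R_\kappa\,\sup_{z\ge\nu}\sqrt{\frac z\nu}\,\Big|\sum_j\frac{c_j\alpha_j}{z+\alpha_j}\Big|.\tag{10}$$

*Proof.* Since $g=(D-B)e-\alpha b$, recursion (4) reads $e+d^{(k)}=\Phi_\alpha(e+d^{(k-1)})$. This gives (9). After conjugation by $S^{1/2}$, the linear part of $\Phi_\alpha$ is

$$(I+\alpha S^{-1/2}AS^{-1/2})^{-1}\,S^{-1/2}BS^{-1/2}.$$

By (2), its norm is at most $(1+\alpha m/2)^{-1}$.

The blocks of $b$ sum to zero, so $b=Q^{1/2}u$ with $\|u\|\le mR/\sqrt\gamma$. With $V:=A^{-1/2}Q^{1/2}$ we have

$$e^*(\alpha)=A^{-1/2}\,\alpha(VV^T+\alpha I)^{-1}Vu.$$

The matrix $V^TV\succeq Q/M$ has the same null space as $Q$. Thus the squared nonzero singular values $z$ of $V$ are at least $\nu$. The singular value decomposition, together with $\|A^{-1/2}\|\le m^{-1/2}$ and $S\preceq2I$, yields (10). ∎

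Applied to a single term, (10) gives

$$\|e^*(\alpha)\|_S\le\sqrt2\,R_\kappa\min\Big\{\frac\alpha\nu,\ \frac12\sqrt{\frac\alpha\nu}\Big\}.\tag{11}$$

### A. Stepsizes bounded by one

We begin with the range of stepsizes considered in [4].

**Theorem 1.** *Let $\tau\ge1$. There is a schedule with unit stepsizes and cost at most $T$ whose error is at most $57R_\kappa/\tau$ on every instance. There is an instance with four agents on which every schedule of excess zero and cost at most $T$ has error at least $R_\kappa/(104\tau)$.*

*Proof.* The lower bound is proved in Appendix A. For the upper bound, take $\alpha_t=2^{-t}/m$ and $K_t+1=2^{t+2}$ for $t=0,\ldots,k$, where $k$ is the largest integer with $2^{k+3}\le T$. The cost is below $T$.

By Lemma 1, iteration $t$ reduces the distance to $e^*(\alpha_t)$ by a factor of at least four. By (11),

$$\|e^*(\alpha_t)\|_S\le r_t:=\sqrt2\,R_\kappa2^{-t}\kappa/\gamma.$$

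If the error is at most $5r_t$ before iteration $t$, it is at most $r_t+6r_t/4=5r_{t+1}$ afterwards. Since $R\le r_0$, the final error is at most $5r_k/2$. The claim follows from $2^{-k}<16/T$. ∎

Thus geometric reduction of $\alpha$, with suitable stage lengths, is optimal up to a constant when no stepsize exceeds one. Neither damping nor a nonmonotone penalty nor the choice of $K_t$ improves the order.

### B. One long step

For large $K$, the update (9) is close to $(1-\epsilon)e+\epsilon e^*(\alpha)$. Suppose that the iterate is at $e^*(\alpha)$ and that $\alpha$ is replaced by $\eta\alpha$ with $\eta<1$. The stepsize $1/(1-\eta)$ then cancels the term linear in $\alpha$. We now show that one step of length barely above one can cancel any number of terms.

Fix $0<\theta\le1$ and an integer $N\ge1$. Put $\xi:=\theta/6$ and define the nodes

$$\alpha^{(0)}:=\frac{\nu\xi}{N^2},\qquad \alpha^{(j)}:=\frac{\nu j^2}{N^2},\quad j=1,\ldots,N,\tag{12}$$

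and the weights

$$c_j:=\prod_{i\ne j}\frac{\alpha^{(i)}}{\alpha^{(i)}-\alpha^{(j)}},\qquad j=0,\ldots,N.\tag{13}$$

List the indices as $j_1,\ldots,j_{N+1}$, with the odd ones first, then $0$, and then the positive even ones. The *sweep of order $N$* is the schedule

$$\alpha_t=\alpha^{(j_t)},\qquad K_t+1=\Big\lceil\frac{8N}{m\alpha_t}\Big\rceil,\qquad \epsilon_t=\frac{c_{j_t}}{c_{j_1}+\cdots+c_{j_t}}.\tag{14}$$

**Lemma 2.** *One stepsize of the sweep lies in $(1,1+\theta]$, and all others lie in $(0,1]$. Its cost is at most $70\kappa N^3/(\gamma\theta)$. Under Assumptions 1–3, it maps an initial error vector $e_0$ to a vector $e_{N+1}$ with*

$$\|e_{N+1}\|_S\le3\cdot2^{-N}\max\{\|e_0\|_S,R_\kappa\}.\tag{15}$$

*Proof.* Comparing residues gives the partial fraction identity

$$\sum_{j=0}^N\frac{c_j\alpha^{(j)}}{z+\alpha^{(j)}}=\prod_{j=0}^N\frac{\alpha^{(j)}}{z+\alpha^{(j)}}.\tag{16}$$

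At $z=0$ it shows that $\sum_jc_j=1$. Evaluating the products in (13) gives $c_0=\prod_{i=1}^N(1-\xi/i^2)^{-1}\ge1$ and

$$c_j=(-1)^j\,\frac{2\xi}{j^2-\xi}\,\frac{(N!)^2}{(N-j)!\,(N+j)!},\qquad j\ge1.\tag{17}$$

The negative weights are those of odd index. The factorial ratio is at most one, so their total magnitude satisfies

$$c_-\le\frac{2\xi}{1-\xi}\cdot\frac{\pi^2}8<\frac\theta2.$$

Consequently $\epsilon_1=1$, and the stepsizes at the other odd indices lie in $(0,1)$. The stepsize at index $0$ is $c_0/(c_0-c_-)\le(1-\theta/2)^{-1}\le1+\theta$. All later weights and partial sums are positive, so the remaining stepsizes lie in $(0,1)$.

Since $m\alpha_t\le1$, the cost is at most

$$\sum_{j=0}^N\frac{9N}{m\alpha^{(j)}}\le\frac{9\kappa N^3}\gamma\Big(\frac6\theta+\frac{\pi^2}6\Big)\le\frac{70\kappa N^3}{\gamma\theta}.$$

To bound the error, define ideal iterates by $\bar e_0=e_0$ and $\bar e_t=(1-\epsilon_t)\bar e_{t-1}+\epsilon_te^*(\alpha_t)$. By induction,

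$$\bar e_t=\frac{\sum_{k\le t}c_{j_k}e^*(\alpha_k)}{\sum_{k\le t}c_{j_k}},\qquad t\ge1.$$

For $z\ge\nu$, the factor $j=0$ in (16) is at most $\nu/(6z)$, and each other factor is at most $1/2$. Hence (10) gives $\|\bar e_{N+1}\|_S\le2^{-N}R_\kappa/4$.

It remains to account for truncation. Let $E_0:=\max\{\|e_0\|_S,R_\kappa\}$. By (11), $\|e^*(\alpha_t)\|_S\le E_0$. All ideal updates but one are convex combinations, so $\|\bar e_t\|_S\le3E_0$. Since $1+x\ge2^x$ on $[0,1]$, each map $\Phi_{\alpha_t}^{K_t+1}$ has contraction factor at most $16^{-N}$. Therefore $r_t:=\|e_t-\bar e_t\|_S$ satisfies $r_0=0$ and

$$r_t\le r_{t-1}+2\cdot16^{-N}(r_{t-1}+4E_0).$$

Using $N+1\le2^N$ and $e^x-1\le1.2x$ on $[0,1/4]$, we obtain

$$r_{N+1}\le4E_0\big[(1+2\cdot16^{-N})^{N+1}-1\big]\le9.6\cdot8^{-N}E_0\le2.4\cdot2^{-N}E_0.$$

Adding the two bounds proves (15). ∎

**Theorem 2.** *Let $0<\theta\le1$ and $\theta\tau\ge140$. There is a schedule of cost at most $T$, with one stepsize in $(1,1+\theta]$ and all others in $(0,1]$, whose error on every instance is at most*

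$$6R_\kappa\exp\big(-\tfrac18(\theta\tau)^{1/3}\big).\tag{18}$$

*Proof.* Run the schedule of Theorem 1 with budget $T/2$. Since $\tau/2\ge70$, this brings the error below $R_\kappa$. Then run the sweep of order $N=\lfloor(\theta\tau/140)^{1/3}\rfloor$, which costs at most $T/2$. Apply (15) and note that $140^{-1/3}\log2>1/8$. ∎

### C. Optimality of the cube root

The sweep spends order $N^3$ rounds because its smallest node has size $N^{-2}$, and the corresponding system is solved to $N$ digits. One might hope to save by solving these systems only partly, or by interleaving them. Our main lower bound excludes every such improvement.

**Theorem 3.** *Let $0<\theta\le1$ and $\theta\tau\ge1$. There is an instance on which every schedule of excess at most $\theta$ and cost at most $T$ has error at least*

$$R_\kappa\exp\big(-C(\theta\tau)^{1/3}\log(2/\theta)\big).\tag{19}$$

*For $\theta>1$ and $\tau\ge1$, the same holds with the bound $R_\kappa\exp(-C_\theta\tau^{1/3})$, where $C_\theta$ depends only on $\theta$.*

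*Proof.* See Appendix B. ∎

For fixed $\theta>0$ and small $\delta$, Theorems 1–3 determine the number of rounds needed to guarantee error $\delta R_\kappa$:

$$\Theta\Big(\frac\kappa\gamma\cdot\frac1\delta\Big)\ \text{ with excess }0,\qquad\quad\Theta\Big(\frac\kappa\gamma\log^3\frac1\delta\Big)\ \text{ with excess }\theta.$$

The factor $1/\theta$ in the cost of the sweep is also necessary, up to a power of $\log(2/\theta)$.

**Remark 1.** The schedules in the upper bounds are fixed before the instance, while the instances in the lower bounds are fixed before the schedule. The lower bounds therefore cover line searches, the tolerance test of [4], and any other feedback rule that respects the stated constraints. They also hold for every class of objectives that contains the quadratics.

### D. Many long steps

We now allow unbounded excess and require only that $\epsilon_t\le\bar\epsilon<2$. The value two is the stability limit of the relaxed Newton step on a quadratic. Define

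$$\beta(\bar\epsilon):=\frac{\pi}{2\pi+2\arccos(\bar\epsilon-1)}.\tag{20}$$

**Theorem 4.** *Let $1<\bar\epsilon<2$ and $T\ge\kappa$. Consider schedules of cost at most $T$ with $\epsilon_t\le\bar\epsilon$ for all $t$.*

*(i) For each $\beta>\beta(\bar\epsilon)$, there is a two-agent instance on which all such schedules have error at least $R_\kappa\exp(-C(T/\kappa)^\beta)$. The constant $C$ depends only on $\bar\epsilon$ and $\beta$.*

*(ii) For each $\bar K$ and $\bar\alpha$, there is a two-agent instance on which all such schedules with $K_t\le\bar K$ and $\alpha_t\le\bar\alpha$ have error at least $R_\kappa T^{-C}$. The constant $C$ depends only on $\bar\epsilon$, $\bar K$, and $m\bar\alpha$.*

*Proof.* See Appendix C. ∎

By Theorem 2 and part (i), the optimal exponent of $T$ lies between $1/3$ and $\beta(\bar\epsilon)$. We have $\beta(\bar\epsilon)<1/2$, and $\beta(\bar\epsilon)\to1/3$ as $\bar\epsilon\to1$.

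**Remark 2.** The experiments in [4] favor small truncation orders. With unit stepsizes and quadratic objectives, large orders indeed cannot save communication, because (9) makes one NN-$K$ iteration identical to $K+1$ NN-$0$ iterations. With long steps the situation is different. The schedule of Theorem 2 has $\alpha_t\le1/m$ and converges faster than every power of $T$. By part (ii), this is impossible with bounded orders.

## IV. Implementation issues

The sweep depends only on $m$, $M$, $\gamma$, $\theta$, and $N$. Agents that know these constants can compute (14) locally, so no signaling is needed to coordinate changes of the penalty. For example, with $N=1$ and $\theta=1$, the sweep consists of a unit step at $\alpha=\nu$ followed by a step of length $6/5$ at $\alpha=\nu/6$.

The cancellation in (16) uses constant Hessians. For nonquadratic objectives, each agent can store its second order Taylor model at the start of a sweep and use it in place of $f_i$ until the sweep ends. We call this a *frozen sweep*. It evaluates each gradient and Hessian once and communicates only vectors.

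**Proposition 1.** *Suppose that Assumption 1 holds, that $\|b\|\le mR$, and that the local Hessians are $L$-Lipschitz with eigenvalues in $[m,M]$. Put*

$$\Gamma:=\frac{L}{m(1-\Delta)},\qquad r:=\min\Big\{R_\kappa,\frac1{\sqrt\kappa\,\Gamma}\Big\}.$$

*If $E:=\|y-\tilde y^*\|_S\le r$, then a frozen sweep of order $N$ started at $y$ has error*

$$E^+\le\tfrac14\Gamma E^2+6\cdot2^{-N}R_\kappa.\tag{21}$$

*Proof.* At $x^*$, the gradient of the $i$th model differs from $\nabla f_i(x^*)$ by at most $(L/2)\|x_i-x^*\|^2$. The sum of the models is $nm$-strongly convex, so its minimizer $\hat x$ satisfies $\|\hat x-x^*\|\le L\|e\|^2/(2mn)$. For $\hat y:=[\hat x;\ldots;\hat x]$ it follows that

$$\|\hat y-\tilde y^*\|_S\le\Gamma E^2/4,\qquad\|y-\hat y\|_S\le2R_\kappa.$$

The stacked model gradients at $\hat x$ have norm at most $\|b\|+\kappa L\|e\|^2\le2mR$. Apply Lemma 2 to the models, with $2R$ in place of $R$, and use the triangle inequality. ∎

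Start with error at most $r/2$ and run frozen sweeps of orders $N_k=2^{k+1}+\lceil\log_2(12R_\kappa/r)\rceil$ for $k=0,1,\ldots$. By (21), the error after $k$ sweeps is at most $r2^{-2^k}$. As $\delta\to0$, error $\delta R_\kappa$ is thus reached with $O((\kappa/\gamma\theta)\log^3(1/\delta))$ rounds and $O(\log\log(1/\delta))$ Hessian evaluations per agent. The quadratic phase in [4] is a finite stretch of convergence toward the penalized solution. For this variant it continues indefinitely, and its limit is the solution of (1).

## V. Conclusions

We determined the optimal convergence rate of adaptive network Newton on quadratic objectives over all schedules of bounded excess. The rate is $1/T$ when no step is longer than the Newton step. It becomes $\exp(-\Theta(T^{1/3}))$ as soon as one step may be longer. Two questions remain open. One is the exact exponent in $[1/3,\beta(\bar\epsilon)]$ when the number of long steps is unrestricted. The other is the optimal rate for nonquadratic objectives when the models are refreshed at every iteration.

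## Appendix A. Hard instances and the lower bound in Theorem 1

**Networks.** All our networks have $w_{ii}=1/2$, so that $S=I$ and $B=Z$. For $\ell\ge1$, index $n=2^{\ell+1}$ agents by bit strings $(i_0,\ldots,i_\ell)$. Let $\Pi_k$ be the permutation matrix that flips bit $k$, and define

$$I-W=\gamma\Big(I-\frac{\mathbf 1\mathbf 1^T}n\Big)+\frac\gamma2\sum_{k=1}^\ell2^{-k}(I-\Pi_k)+\frac{\gamma_0}2(I-\Pi_0).\tag{22}$$

Here $\gamma_0\ge1-3\gamma>0$ is chosen to make the diagonal equal to $1/2$. Then $W$ is a weight matrix that satisfies Assumption 1.

Each nonempty subset of $\{1,\ldots,\ell\}$ defines a vector $v\in\{\pm1\}^n$, namely the parity of the bits in that subset. These vectors are orthogonal to $\mathbf 1$ and are eigenvectors of $I-W$. Their eigenvalues are

$$\mu_j=\gamma(1+j2^{-\ell}),\qquad j=1,\ldots,2^\ell-1.\tag{23}$$

**Objectives.** Let $v\in\{\pm1\}^n$ satisfy $Wv=\lambda v$ with $0\le\lambda<1$. A *block* is a pair of coordinates on which $f_i(x)=\frac12x^TA_ix-b_i^Tx$, where

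$$A_i=\begin{bmatrix}a&-v_i\sqrt{\varrho ah}\\-v_i\sqrt{\varrho ah}&h\end{bmatrix},\qquad b_i=\begin{bmatrix}0\\\sigma v_i\end{bmatrix}.$$

Its solution is $x^*=0$. We call the block *admissible* if $a\in[2m,8m]$, $h\in[M/8,M/2]$, and $0<\varrho\le1/4$. In that case $A_i$ lies between $\frac12\operatorname{diag}(a,h)$ and $\frac32\operatorname{diag}(a,h)$, so Assumption 2 holds.

Points of the form

$$x_i=\Big(\sigma\sqrt{\tfrac{\varrho}{ah}}\,X,\ \ \tfrac{\sigma v_i}h\,U\Big)$$

keep this form under $\Phi_\alpha$. Substitution into (8) shows that $\Phi_\alpha$ acts on $(X,U)$ by

$$\begin{aligned}(1+\alpha a)X^+&=X+\alpha a\,U^+,\\(1+\alpha h)U^+&=\lambda U+\alpha h\,(1+\varrho X^+).\end{aligned}\tag{24}$$

We always start from $(X,U)=(1,0)$.

Our instances are direct sums of $J$ admissible blocks with a common $\varrho$ and with $\sigma=mR/\sqrt{nJ}$. They satisfy Assumption 3. If $X_j$ is the final value of $X$ in block $j$, then $ah\le4mM$ gives

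$$\text{error}\ \ge\ \frac{R_\kappa}2\sqrt{\frac\varrho J}\ \max_j|X_j|.\tag{25}$$

We will also study the recursion (24) at parameter values, including complex ones, that do not come from admissible blocks.

**Reduction to unit steps.** The maps $\Phi_\alpha$ are affine. By (9), the final state of a schedule is therefore a linear combination indexed by subsets $\mathcal I$ of its iterations. The term $\mathcal I$ is the state obtained by performing only the iterations in $\mathcal I$, with unit stepsizes. Its coefficient is $\omega_{\mathcal I}=\prod_{t\in\mathcal I}\epsilon_t\prod_{t\notin\mathcal I}(1-\epsilon_t)$. If the excess is at most $\theta$, then

$$\sum_{\mathcal I}\omega_{\mathcal I}=1,\qquad\sum_{\mathcal I}|\omega_{\mathcal I}|=\prod_t\big(1+2(\epsilon_t-1)_+\big)\le e^{2\theta}.\tag{26}$$

Each term results from at most $T$ applications of (24). The next lemma bounds such terms.

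**Lemma 3.** *Let $a,h>0$ and $0\le\lambda\le1$, and put $P:=(a/h)(1+(1-\lambda)T)$. After at most $T$ applications of (24) with $\varrho=0$ and arbitrary positive values of $\alpha$,*

$$\frac1{1+4P}\le X\le1.\tag{27}$$

*The lower bound also holds for $0<\varrho\le1/4$.*

*Proof.* Let $\varrho=0$. By induction, $0\le X_t\le1$ and $0\le U_t<1$. The second equation in (24) gives $\alpha h(1-U_t)=U_t-\lambda U_{t-1}\ge0$. Eliminating $\alpha$ from the first gives

$$X_{t-1}-X_t=\frac ah\cdot\frac{X_t-U_t}{1-U_t}\,(U_t-\lambda U_{t-1}).\tag{28}$$

Fix $x\in(0,1]$. Let $t_0$ be the last index with $X_{t_0}\ge x$, and put $V_t:=\min\{U_t,x\}$. We claim that for $t>t_0$,

$$X_{t-1}-X_t\le\frac ah\,x\,(V_t-\lambda V_{t-1}).$$

If $U_t\ge x$, the left side is nonpositive and the right side is nonnegative. If $U_t<x$, then $(X_t-U_t)/(1-U_t)\le X_t<x$ and $U_t-\lambda U_{t-1}\le V_t-\lambda V_{t-1}$. This proves the claim.

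Since $0\le V_t\le x$, the sum of $V_t-\lambda V_{t-1}$ over $t>t_0$ is at most $x(1+(1-\lambda)T)$. The final value of $X$ is thus at least $x-Px^2$. Taking $x=1/(1+2P)$ gives (27).

For $0<\varrho\le1/4$, the linear system (24) for $(X^+,U^+)$ has an entrywise nonnegative inverse, so the states remain nonnegative. By induction they dominate the states for $\varrho=0$. ∎

**Proof of the lower bound in Theorem 1.** Take $\ell=1$ and one block with $1-\lambda=3\gamma/2$, $a=2m$, $h=M/2$, and $\varrho=1/4$. Then $P\le1/4+6\tau$, so $1+4P\le26\tau$. With excess zero, the coefficients in (26) are nonnegative. Lemma 3 therefore gives $X\ge1/(26\tau)$, and (25) completes the proof. ∎

## Appendix B. Proof of Theorem 3

We place the blocks on a complex curve with parameter $s$. As $s$ decreases to zero, $a$ shrinks like $s$, $h$ grows like $1/s$, and the spectral gap shrinks like $s$. These three factors turn the budget $\tau$ into $s^3\tau$, so no schedule can be accurate when $s$ is a small multiple of $\tau^{-1/3}$. That point is not admissible, but the following lemma transfers the failure to points that are. Write $q(s):=|s|/\operatorname{Re}s$.

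**Lemma 4.** *Let $\Lambda\ge1$ and $s_0,\chi\in(0,1]$. Let $\psi$ be analytic on $\operatorname{Re}s>0$, with $|\psi(s)|\le\Lambda q(s)^2$ and $|\psi(s_0)|\ge\chi$. Let $s_1<\cdots<s_J$ lie in $[1,4]$, with consecutive gaps at least $1/(2J)$. If*

$$J\ge\frac4{s_0}\log\frac{8\Lambda}\chi,\tag{29}$$

*then $\psi_{\max}:=\max_{1\le j\le J}|\psi(s_j)|\ge16\Lambda e^{-6J}$.*

*Proof.* On the half-plane $\Omega:=\{\operatorname{Re}s\ge s_0/2\}$, the function $\tilde\psi(s):=(s_0/2s)^2\psi(s)$ is bounded by $\Lambda$. The Blaschke factors

$$\varphi_j(s):=\frac{s_j-s}{s_j+s-s_0},\qquad j=1,\ldots,J,$$

have modulus at most one on $\Omega$, and modulus one on its boundary and at infinity. They satisfy

$$|\varphi_i(s_j)|\ge\frac{|i-j|}{16J},\qquad|\varphi_j(s_0)|=1-\frac{s_0}{s_j}\le e^{-s_0/4}.$$

The function $H(s):=\sum_j\tilde\psi(s_j)\prod_{i\ne j}\varphi_i(s)/\varphi_i(s_j)$ agrees with $\tilde\psi$ at $s_1,\ldots,s_J$. Its supremum $H_{\max}$ on $\Omega$ satisfies

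$$H_{\max}\le\psi_{\max}\sum_{j=1}^J\frac{(16J)^{J-1}}{(j-1)!\,(J-j)!}=\psi_{\max}\frac{(32J)^{J-1}}{(J-1)!}\le\frac{e^{5J}}{32}\psi_{\max}.$$

The quotient $(\tilde\psi-H)/\prod_j\varphi_j$ is analytic and bounded on $\Omega$. By the maximum principle, its modulus is at most $\Lambda+H_{\max}$. Evaluating at $s_0$ gives

$$\chi\le4|\tilde\psi(s_0)|\le4\Lambda e^{-Js_0/4}+\tfrac14e^{5J}\psi_{\max}.$$

By (29), the first term on the right is at most $\chi/2$, and also $\chi\ge8\Lambda e^{-J}$. Hence $\psi_{\max}\ge2\chi e^{-5J}\ge16\Lambda e^{-6J}$. ∎

We use the lemma as follows. Let $a$, $h$, and $\lambda$ be functions of $s$, and let $X(s,\varrho)$ be the final value of $X$ under a given schedule. Suppose that every schedule in some class satisfies the following conditions, with common constants $\Lambda\ge1$ and $s_0,\chi\in(0,1]$.

- **(a)** $X(\cdot,0)$ is analytic on $\operatorname{Re}s>0$, and $|X(s,0)|\le\Lambda q(s)^2$.
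- **(b)** $|X(s,\varrho)-X(s,0)|\le\Lambda\varrho$ for real $s>0$ and $0\le\varrho\le1/(8\Lambda)$.
- **(c)** $|X(s_0,0)|\ge\chi$.

Choose $J$ and $s_1,\ldots,s_J$ as in Lemma 4. Set $\varrho=e^{-6J}$, which is at most $1/(8\Lambda)$ by (29). Lemma 4 and (b) give $\max_j|X(s_j,\varrho)|\ge15e^{-6J}$. If the blocks at $s_1,\ldots,s_J$ are admissible on a common network, then by (25) every schedule in the class satisfies, on their direct sum,

$$\text{error}\ \ge\ R_\kappa e^{-10J}.\tag{30}$$

**Proof of Theorem 3.** Take

$$a=2ms,\qquad h=\frac M{2s},\qquad\lambda=\frac1{1+\gamma s},\qquad\Lambda=8e^{2\theta}.$$

*Condition (a).* Let $\varrho=0$ and $\operatorname{Re}s>0$. No denominator in (24) vanishes, so $X(\cdot,0)$ is analytic. With $q=q(s)$ we have $|a|=q\operatorname{Re}a$, $|h|=q\operatorname{Re}h$, and $|\lambda|\le1$. If $|U|\le q$ and $|X|\le q^2$, then

$$|U^+|\le\frac{q+\alpha q\operatorname{Re}h}{1+\alpha\operatorname{Re}h}=q,\qquad|X^+|\le\frac{q^2+\alpha q^2\operatorname{Re}a}{1+\alpha\operatorname{Re}a}=q^2.$$

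By (26), $|X(s,0)|\le e^{2\theta}q^2$.

*Condition (b).* Let $s>0$, and let $\varrho$ be complex with $|\varrho|\le1/2$. The determinant $(1+\alpha a)(1+\alpha h)-\varrho\alpha^2ah$ of (24) is nonzero, so $X(s,\cdot)$ is analytic. Suppose that $|X|,|U|\le2$, and put $Y:=\max\{|X^+|,|U^+|\}$. Depending on which entry attains the maximum, (24) gives

$$(1+\alpha a)Y\le2+\alpha aY\qquad\text{or}\qquad(1+\alpha h)Y\le2+\alpha h(1+Y/2).$$

In both cases $Y\le2$. By (26), $|X(s,\varrho)|\le2e^{2\theta}$, and the Schwarz lemma gives (b).

*Condition (c).* By (26), the negative coefficients $\omega_{\mathcal I}$ have total magnitude at most $\zeta:=(e^{2\theta}-1)/2$. For real $s>0$, Lemma 3 therefore gives

$$X(s,0)\ge\frac1{1+4P}-\zeta\Big(1-\frac1{1+4P}\Big)=\frac{1-4P\zeta}{1+4P},$$

where

$$P\le\frac{4s^2}\kappa(1+\gamma sT)\le\frac{s^2}4+4s^3\tau.$$

At $s_0:=\min\{1,(4\zeta)^{-1/2},(64\zeta\tau)^{-1/3}\}$ we have $P\le1/(8\zeta)$. Hence (c) holds with $\chi:=\zeta/(1+2\zeta)$.

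*The instance.* Let $J=2^\ell-1$ be the least number of this form that satisfies (29). Use the network (22), and put $s_j:=\mu_j/(\gamma(1-\mu_j))$ with $\mu_j$ as in (23). Then $\lambda(s_j)=1-\mu_j$. Since $\gamma\le\mu_j\le2\gamma\le1/2$, the points $s_j$ lie in $[1,4]$, and their blocks are admissible. Their gaps are at least $2^{-\ell}\ge1/(2J)$. Thus (30) applies.

If $\theta\le1$ and $\theta\tau\ge1$, then $\theta\le\zeta\le4\theta$, and so $J\le C(\theta\tau)^{1/3}\log(2/\theta)$. If $\theta>1$ and $\tau\ge1$, then $J\le C_\theta\tau^{1/3}$. Substitution into (30) proves both claims. ∎

## Appendix C. Proof of Theorem 4

Take two agents with $W=\frac12\mathbf 1\mathbf 1^T$ and $v=(1,-1)$, so that $\lambda=0$. Put

$$u:=\frac{\alpha h}{1+\alpha h},\qquad\hat a:=a(1-\varrho u),\qquad\hat u:=\frac u{1-\varrho u}.$$

Eliminating $U^+$ from (24) shows that a full iteration with parameters $(\alpha,K,\epsilon)$ acts by

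$$X^+=(1-\epsilon w)X+\epsilon w\,\hat u,\qquad w:=1-(1+\alpha\hat a)^{-(K+1)}.\tag{31}$$

Fix $\vartheta\in(0,\pi/2)$ such that $\iota:=\cos\vartheta-(\bar\epsilon-1)>0$. The next lemma takes the place of (26).

**Lemma 5.** *Let $Y\ge1$. Suppose that every iteration has $|\arg\hat a|\le\vartheta$, $|\hat u|\le Y$, and $0<\epsilon\le\bar\epsilon$. Then $|X|\le2Y/\iota$ throughout.*

*Proof.* Let $k:=\cos\vartheta$ and $z:=(1+\alpha\hat a)^{-1}$. From $|1+\alpha\hat a|-1\ge k\alpha|\hat a|$ we get $k|1-z|\le1-|z|$. Summing a geometric series yields

$$k|w|\le1-|z|^{K+1}=1-|1-w|.$$

Together with $|w|\le1+|1-w|$, this gives $|w|\le2/(1+k)$. Hence

$$\begin{aligned}|1-\epsilon w|^2&=1-\epsilon+\epsilon|1-w|^2+\epsilon(\epsilon-1)|w|^2\\&\le1-\epsilon|w|\big[2k-(k^2+\bar\epsilon-1)|w|\big]\\&\le1-\epsilon|w|\,\frac{2\iota}{1+k}.\end{aligned}$$

Thus $|1-\epsilon w|\le1-\iota\epsilon|w|/2$. It follows that (31) preserves the disc $|X|\le2Y/\iota$, which contains the initial value $1$. ∎

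We now verify the conditions of Appendix B for

$$a=2m\,s^{2\vartheta/\pi},\qquad h=\frac M{2s^2},\qquad s_j=1+\frac jJ,\qquad\Lambda=\frac{16}{\iota\sin\vartheta}.$$

The blocks at $s_1,\ldots,s_J$ are admissible.

For $\operatorname{Re}s>0$ we have $|\arg a|<\vartheta$. The function

$$u=\frac{s^{-1}}{s^{-1}+2s/(\alpha M)}$$

is analytic there, and $|u|\le|s^{-1}|/\operatorname{Re}(s^{-1})=q(s)$. Lemma 5 gives $|X(s,0)|\le2q(s)/\iota$, which implies (a).

For real $s>0$ we have $0<u<1$. If $\varrho$ is complex with $|\varrho|\le\frac12\sin\vartheta$, then $|\arg\hat a|\le\vartheta$ and $|\hat u|\le2$. Hence $|X(s,\varrho)|\le4/\iota$, and the Schwarz lemma gives (b).

It remains to establish (c), for which we take $s$ real and $\varrho=0$.

*Part (i).* Choose $\vartheta$ so close to $\arccos(\bar\epsilon-1)$ that $\beta':=\pi/(2\pi+2\vartheta)\le\beta$. By (31),

$$1-X^+=(1-\epsilon w)(1-X)+\epsilon w(1-u).$$

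Here $|1-\epsilon w|\le1$, $w\le(K+1)\alpha a$, and $1-u\le1/(\alpha h)$. Summing over the schedule gives

$$|1-X(s,0)|\le\frac{2Ta}h=\frac{8T}\kappa\,s^{1/\beta'}.$$

Thus (c) holds with $\chi=1/2$ and $s_0=(16T/\kappa)^{-\beta'}$. The least $J$ that satisfies (29) is at most $C(T/\kappa)^\beta$, and (30) proves the claim.

*Part (ii).* Choose $s_0\le1$, independent of $T$, so that $(\bar K+1)\bar\alpha\,a(s_0)\le1/4$. At $s_0$ every iteration has $\epsilon w\le1/2$. Hence $0<X\le1$ and $X^+\ge X/2$ throughout. Using $\alpha h=u/(1-u)$ and $a/h\le1/4$, we obtain

$$X-X^+=\epsilon w(X-u)\le2(K+1)\,\frac ah\cdot\frac{u(X-u)_+}{1-u}\le\frac{K+1}2X^2.$$

Therefore $1/X^+\le1/X+K+1$, and (c) holds with $\chi=1/(1+T)$. The least $J$ that satisfies (29) is at most $C\log T$, and (30) proves the claim. ∎
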